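\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\I}[1]{\mathbb{I}_{#1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\RS}{\mathsf{RS}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Unlimited Sampling with Few Non-Ideal Folds:\\
Sharp Sample Counts at Generic Rates and\\
Polynomial-Time Recovery on Prime Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

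\begin{abstract}
The Fourier-Prony theorem of Bhandari, Krahmer and Poskitt recovers a periodic signal with $P$ harmonics, up to a constant, from $2(P+M+1)$ modulo samples, where $M$ is the number of folds. This count grows with the amplitude. We remove the dependence on $M$ when all but $S$ of the folds are integer combinations of $R$ unknown heights. For all but countably many sampling periods, $2(P+S+2R)+1$ exact samples suffice, and in this model no sampling period allows fewer. The same count holds when the signal period is $q$ times the sampling period, the samples span at most one signal period, and $q$ is a prime outside a finite set depending only on $P$ and $R$. A larger count, still independent of $M$, covers the other primes. For one unknown threshold ($R=1$), a deterministic algorithm attains these counts on prime grids. Its running time and the number of accurate bits it needs per sample are polynomial in $q$, $\log M$ and the number of output bits.
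\end{abstract}

\section*{Frequently Used Symbols}
\begin{center}
\begin{tabular}{ll}
$\tau,\ P$ & Period and number of harmonics of the signal $g$.\\
$T,\ K,\ N$ & Sampling period, number of samples, and $N=K-1$.\\
$y[k],\ r[k]$ & Folded samples and residue.\\
$M,\ S,\ R$ & Numbers of folds, of non-ideal folds, and of unknown fold heights.\\
$z$ & The number $e^{\jmath 2\pi T/\tau}$.\\
$\rk v$ & Dimension over $\Q$ of the span of the entries of $v$.\\
$q,\ \Fq$ & The prime $\tau/T$ on a prime grid, and the field with $q$ elements.\\
$\I{K}$ & The set $\{0,\dots,K-1\}$.
\end{tabular}
\end{center}

\section{Introduction}

\IEEEPARstart{U}{nlimited} sampling, introduced by Bhandari, Krahmer and Raskar \cite{BKR}, avoids the saturation of an analog-to-digital converter by dividing the work between a circuit and an algorithm.
\begin{itemize}[leftmargin=*]
\item The circuit shifts its input by $\pm2\lambda$ whenever the input is about to leave $[-\lambda,\lambda]$. Each shift is a \emph{fold}.
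\item The algorithm uses the redundancy of the samples to undo the folds.
\end{itemize}
In a physical circuit, $\lambda$ is not known exactly and some folds have the wrong height. We ask how many samples these two defects cost.

\subsection{Overview of Fourier-Prony Recovery}

Bhandari, Krahmer and Poskitt observed both defects in their prototype and proved a guarantee that tolerates them.

\begin{theorem}[Fourier-Prony Recovery {\cite[Theorem 2]{BKP}}]\label{thm:BKP}
A $\tau$-periodic signal with $P$ harmonics that undergoes at most $M$ folds of arbitrary heights is determined, up to a constant, by $K$ folded samples with spacing $T\le\tau/K$, provided that $K\ge2(P+M+1)$.
\end{theorem}

\noindent\textbf{Where does the term $2M$ come from?} Taking differences turns each fold into a spike. Outside the signal band only the spikes are visible, and Prony's method finds them from two Fourier coefficients each, as in Wolf's approach to impulse noise \cite{Wolf}. A correct fold therefore costs as much as a faulty one. A tone of amplitude $A$ at the $P$-th harmonic folds about $2PA/\lambda$ times per period, so the count is proportional to the dynamic range.

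\subsection{Related Work}

For ideal folds and known $\lambda$, any rate above Nyquist determines a finite-energy bandlimited signal \cite{BK,RO}. Romero and Shafkulovska \cite{RS} showed that this inversion is unstable in general and stable under an energy bound. The results closest to ours concern periodic signals, also with ideal folds and known $\lambda$. Mulleti and Eldar \cite{ME} proved uniqueness from a prime number $K>2P+1$ of samples per period. Zhang \emph{et al.} \cite{Zhang} characterized all admissible $K$ and recovered the signal by solving integer equations. These counts do not involve $M$, but they allow neither an unknown threshold nor a faulty fold.

Hysteresis and folding transients are modeled in \cite{FKB,BJ}. Other ways of estimating the residue include the out-of-band method of \cite{AME}, matching pursuit \cite{BBI} and iterative sieving \cite{GB}. We know of no earlier sharp sample count for periodic bandlimited signals that is independent of $M$ and allows both unknown thresholds and arbitrary faulty folds.

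Our proofs borrow several ideas. Measuring a vector by the dimension of the span of its entries is the rank metric of Gabidulin and Roth \cite{Gab,Roth91}, studied over number fields in \cite{ALR}. Lemma~\ref{lem:tri} adapts Roth's bound on the rank of a matrix by the weight of its extreme diagonal \cite{Roth91}. Reduction modulo $1-z$ is familiar from proofs of Chebotar\"ev's theorem on Fourier minors \cite{Tao}. Rounding data by lattice reduction while preserving small linear relations is due to Frank and Tardos \cite{FT}.

\subsection{Motivation and Contributions}

The conclusion of \cite{BKP} asks for a hybrid method that spends Fourier-domain effort only on the non-ideal folds, and for a way around the assumption that $M$ is known. We address both questions in a model where all but $S$ of the folds are integer combinations of $R$ unknown heights. Theorem~\ref{thm:BKP} concerns $R=0$ and $S=M$. An uncalibrated converter has $R=1$, and one whose upward and downward folds differ has $R=2$.

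\medskip
\noindent\textbf{Contributions.} Recovery is always understood up to an additive constant.
\begin{enumerate}[leftmargin=*]
\item \textbf{Sharp count.} For all but countably many $T$, recovery from exact samples is possible for every signal and residue in the model if and only if
\begin{equation}\label{eq:count}
K\ge2(P+S+2R)+1
\end{equation}
(Theorem~\ref{thm:generic}). Thus any number of folds of one unknown height cost as much as two arbitrary folds.

\item \textbf{Prime grids.} Let $T=\tau/q$, where $q>2P$ is prime and $K\le q+1$. This includes sampling one full period at a prime number of points. Then \eqref{eq:count} remains sufficient outside a finite set of primes depending only on $P$ and $R$. For every such prime, $K\ge2((2R+1)P+S)+1$ suffices (Theorem~\ref{thm:prime}).

\item \textbf{Efficient recovery.} For $R=1$ on these grids, we give an algorithm that is told neither $\lambda$ nor $M$ (Theorem~\ref{thm:alg}). It needs only an upper bound $B$ on the net number of ideal folds between consecutive samples. Its running time and input precision are polynomial in $q$, $\log B$ and the number of output bits. For all but $2P(P+1)(P+2)$ primes it works with the optimal $2(P+S)+5$ samples.
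\end{enumerate}
The noise tolerance that we prove is exponentially small, so the algorithm is not a substitute for Fourier-Prony recovery on coarsely quantized data.

\medskip
\noindent\textbf{Notation.} We write $\Delta v[k]=v[k+1]-v[k]$ and $\cP=\{\pm1,\dots,\pm P\}$, with $P\ge1$. The restriction of a vector $v$ to an index set $X$ is $v|_X$. Its \emph{weight} is the number of its nonzero entries. The reduction of an integer vector $m$ modulo $q$ is $\overline m$.

\section{Rank-Based Identification Approach}

\noindent\textbf{Signal Model.} As in \cite{BKP}, the signal is real and we observe it after subtraction of a real residue:
\[
g(t)=\sum_{|p|\le P}\widehat g_p\,e^{\jmath p\omega_0t},\quad \omega_0=\frac{2\pi}{\tau},\qquad
y[k]=g(kT)-r[k],\quad k\in\I K .
\]
Put $N=K-1$, $z=e^{\jmath\omega_0T}$ and $c_\alpha[k]=\sum_{p\in\cP}\alpha_pz^{pk}$ for $\alpha\in\C^{\cP}$. Then
\begin{equation}\label{eq:diff}
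\Delta y=c_\alpha-\Delta r\quad\text{on }\I N,\qquad \alpha_p=(z^p-1)\widehat g_p .
\end{equation}

\noindent\textbf{Fold Model.} Again as in \cite{BKP}, folds may occur at any instant and need not coincide with level crossings. Our lower bound refers to this model.

\begin{definition}
A residue has \emph{type $(R,S)$} if there are real numbers $\lambda_1,\dots,\lambda_R$ such that
\[
\Delta r[k]\in2\lambda_1\Z+\dots+2\lambda_R\Z
\]
for all but at most $S$ indices $k\in\I N$. For $R=0$ the right side is $\{0\}$. The samples \emph{identify type $(R,S)$} if any two pairs $(g,r)$, $(g',r')$ with residues of this type and equal samples have $g-g'$ constant. The two residues may use different numbers $\lambda_i$.
\end{definition}

Suppose that two such pairs have equal samples, and put $\alpha_p=(z^p-1)(\widehat g_p-\widehat g'_p)$. By \eqref{eq:diff}, $c_\alpha=\Delta r-\Delta r'$. Discarding the exceptional indices of both residues leaves a set $X\subseteq\I N$ with
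\begin{equation}\label{eq:reduction}
|X|\ge N-2S,\qquad \rk(c_\alpha|_X)\le2R .
\end{equation}
It therefore suffices to show that a nonzero $\alpha$ gives large rank on every large set.

\subsection{Generic Sampling Periods}

Let $\deg z$ be the degree of $z$ over $\Q$, taken to be infinite if $z$ is transcendental.

\begin{lemma}\label{lem:generic}
Let $\deg z\ge P(P+1)K$ and $d\ge0$. If $X\subseteq\I N$, $|X|\ge2(P+d)$ and $\rk(c_\alpha|_X)\le d$, then $\alpha=0$.
\end{lemma}

\begin{proof}
We may assume $|X|=2(P+d)$. Let $X_-$ and $X_+$ be the lower and upper halves of $X$, and fix a real $\sigma$ strictly between them. On each half, the rational vectors $u$ with $\sum_ku[k]c_\alpha[k]=0$ form a space of dimension at least $P$. Identify $u$ with $u(x)=\sum_ku[k]x^k$, so that
\begin{equation}\label{eq:relation}
\sum_{p\in\cP}\alpha_p\,u(z^p)=0 .
\end{equation}
By elimination, choose such polynomials $u_1,\dots,u_P$ supported on $X_+$ with highest exponents $n_1<\dots<n_P$. Likewise choose $u_{-P},\dots,u_{-1}$ supported on $X_-$ with lowest exponents $n_{-P}<\dots<n_{-1}$. We claim that the Laurent polynomial
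\[
G(x)=\det\big(u_i(x^p)\big)_{i,p\in\cP}
\]
is nonzero.

Put $W(i,p)=\max\{p(k-\sigma):k\in\supp u_i\}$. Since $\sum_{p\in\cP}p=0$, the term of $G$ belonging to a permutation $\phi$ of $\cP$ has highest exponent $\sum_iW(i,\phi(i))$. If $i$ and $p$ have the same sign, then $W(i,p)=p(n_i-\sigma)>0$. Otherwise $W(i,p)<0$. A permutation that sends a positive index to a negative one also sends a negative index to a positive one. Exchanging these two images replaces two negative summands by positive ones. Every maximizing permutation therefore preserves signs. Among sign-preserving permutations, the identity is the unique maximizer by the strict rearrangement inequality. Its highest monomial cannot cancel, which proves the claim.

The exponents in column $p$ lie in an interval of length $|p|(N-1)$. Hence $G$ is a power of $x$ times a nonzero rational polynomial of degree at most $P(P+1)(N-1)<\deg z$. So $G(z)\ne0$, and \eqref{eq:relation} gives $\alpha=0$.
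\end{proof}

\begin{theorem}[Sharp Sample Count]\label{thm:generic}
Let $P\ge1$ and $R,S\ge0$.
\begin{enumerate}[label=\upshape(\alph*),leftmargin=*]
\item If $K\ge2(P+S+2R)+1$ and $\deg z\ge P(P+1)K$, the samples identify type $(R,S)$.
\item If $K\le2(P+S+2R)$, the samples do not identify type $(R,S)$, whatever the value of $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) In \eqref{eq:reduction} we have $|X|\ge2(P+2R)$, so Lemma~\ref{lem:generic} gives $\alpha=0$. The degree condition ensures $z^p\ne1$ for $p\in\cP$. Hence $g-g'$ is constant.

(b) A counterexample survives truncation, so let $K=2(P+S+2R)$. Put $n=P+2R-1$, so that $N=2n+1+2S$. Consider
\[
g(t)=\sum_{p=1}^Pa_p\cos\big(p\omega_0(t-(n+\tfrac12)T)\big),\qquad h[k]=g((k+1)T)-g(kT).
\]
By symmetry, $h[n-i]=-h[n+i]$, and in particular $h[n]=0$. Choose a real vector $a\ne0$ satisfying the $P-1$ equations $h[n+1]=\dots=h[n+P-1]=0$. Then $g$ is not constant. On $\I N$, the vector $h$ is supported on the $2R$ pairs $\{n-i,n+i\}$, $P\le i\le n$, and on the last $2S$ indices.

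Write $h=h_1+h_2$, giving each part $R$ of the pairs and $S$ of the last indices. The two entries of a pair differ only in sign. Hence the residues defined by $r[0]=g(0)$, $\Delta r=h_1$ and by $r'[0]=0$, $\Delta r'=-h_2$ both have type $(R,S)$. The pairs $(g,r)$ and $(0,r')$ have equal samples.
\end{proof}

The hypothesis on $z$ excludes only countably many $T$, and only finitely many rational values of $T/\tau$ in $(0,1)$. Some hypothesis is necessary when $R\ge1$. For the dense set of $T$ with $z\in\Q(\jmath)$, every sample of $\cos\omega_0t$ is rational. For any $K$, this signal can then be absorbed into a residue of type $(1,0)$.

\subsection{Prime Grids}

When the samples fill one period uniformly, $\deg z<K$ and Lemma~\ref{lem:generic} does not apply. We now give a second argument, which also leads to the algorithm. From here on,
\begin{equation}\label{eq:grid}
T=\tau/q,\qquad q>2P\text{ is prime},\qquad K\le q+1 .
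\end{equation}
Thus the indices in $\I N$ are distinct modulo $q$, and $1^2,\dots,P^2$ are distinct and nonzero modulo $q$.

Define $L_d=L_d(P,q)$ as the least $L$ such that, for every nonzero $\beta\in\Fq^P$, the sequence
\begin{equation}\label{eq:seq}
b_i=\sum_{p=1}^P\beta_p\,p^{2i}\in\Fq
\end{equation}
has at least $d+1$ nonzero terms with $i\in\I L$.

\begin{lemma}\label{lem:L}
For primes $q>2P$ the following hold.
\begin{enumerate}[label=\upshape(\alph*),leftmargin=*]
\item $P+d\le L_d\le(d+1)P$.
\item If $q>5P$, then $L_2\le2P+1$.
\item $L_d=P+d$ for all but at most $2Pd\binom{P+d}{d}$ of these primes.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Some $\beta\ne0$ makes the first $P-1$ terms vanish. By the Vandermonde determinant, no $\beta\ne0$ makes $P$ consecutive terms vanish.

(b) Suppose that $b_i=0$ for all $i\in\I{2P+1}\setminus\{i_1,i_2\}$. Then
\[
(4^i-4^{i_1})(4^i-4^{i_2})\,b_i=\sum_p\beta_p\big[(4p)^{2i}-(4^{i_1}+4^{i_2})(2p)^{2i}+4^{i_1+i_2}p^{2i}\big]
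\]
vanishes on all of $\I{2P+1}$. The integers $p,2p,4p$ with $1\le p\le P$ take $P+2\lceil P/2\rceil\le2P+1$ values. Once bases that agree modulo $q$ are collected, all coefficients must therefore vanish. Let $p$ be largest with $\beta_p\ne0$. For $1\le p'\le p$, the integers $4p\pm p'$ and $2p\pm p'$ lie in $[1,5P]$, so $q$ does not divide them. Hence the base $(4p)^2$ has total coefficient $\beta_p\ne0$, a contradiction.

(c) For $d=0$ use (a). Otherwise let $E(x)=\prod_{p=1}^P(x-p^2)$, and let $\mathbf E$ be the $d\times(P+d)$ integer matrix whose rows hold the coefficients of $E,xE,\dots,x^{d-1}E$. A vanishing $d\times d$ minor would give a nonzero real multiple of $E$ with at most $P$ terms. This contradicts Descartes' rule of signs, because $E$ has $P$ positive roots. Each of the $\binom{P+d}d$ minors is thus a nonzero integer of modulus at most $\prod_p(1+p^2)^d\le(2P)^{2Pd}$, and has at most $2Pd$ prime factors above $2P$. If $q$ divides no minor, any $d$ columns of $\mathbf E$ are independent modulo $q$. The nonzero vector $(b_i)_{i\in\I{P+d}}$ lies in the kernel of $\mathbf E$ modulo $q$, so its weight exceeds $d$.
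\end{proof}

\noindent\textbf{Expansion at $z=1$.} Put $F=\Q(z)$, $D=q-1$ and $\xi=z-1$. The minimal polynomial $((1+x)^q-1)/x$ of $\xi$ is Eisenstein at $q$. We use the following standard consequences. Each element of $F$ is uniquely $\sum_{i<D}a_i\xi^i$ with $a_i\in\Q$, and
\begin{equation}\label{eq:val}
\val\Big(\sum_{i<D}a_i\xi^i\Big)=\min_i\big(D\operatorname{ord}_q(a_i)+i\big)
\end{equation}
is a valuation on $F$, where $\operatorname{ord}_q$ is the exponent of $q$ in a rational number. The ring $\cO=\{\val\ge0\}$ satisfies $\cO/\xi\cO=\Fq$ and $\cO/q\cO=\Fq[\xi]/(\xi^D)$.

Let $\theta=\sum_{i=1}^{D-1}(-1)^{i-1}\xi^i/i$ be the truncated logarithm of $z$. Then $\theta/\xi\equiv1\pmod\xi$, so $\cO/q\cO=\Fq[\theta]/(\theta^D)$. Below degree $D$, the formal identity $(1+x)^n=\exp(n\log(1+x))$ has no denominator divisible by $q$. Hence
\begin{equation}\label{eq:exp}
z^n\equiv\sum_{i<D}\frac{n^i\theta^i}{i!}\pmod{q\cO},\qquad n\in\Z .
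\end{equation}

\begin{lemma}\label{lem:tri}
Let $X\subseteq\I N$ with $|X|\ge2L_d$.
\begin{enumerate}[label=\upshape(\alph*),leftmargin=*]
\item For $\alpha\in\cO^{\cP}$ we have $c_\alpha[k]\equiv\sum_{j<D}\theta^jf_j(k)\pmod{q\cO}$, where $f_j\in\Fq[x]$ has degree at most $j$. If $\min_p\val\alpha_p=0$, the vectors $f_j|_X$ with $j<2L_d$ span a space of dimension at least $d+1$.
\item If $\alpha\in\C^{\cP}$ and $\rk(c_\alpha|_X)\le d$, then $\alpha=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $2L_d\le|X|\le q$ and $q$ is odd, $2L_d\le D$. Write $\alpha_p\equiv\sum_l\alpha_{p,l}\theta^l$ with $\alpha_{p,l}\in\Fq$. By \eqref{eq:exp},
\[
f_j(x)=\sum_{i\le j}\frac{x^i}{i!}\sum_{p\in\cP}\alpha_{p,j-i}\,p^i .
\]
The coefficient of $x^j/j!$ is $\sum_p\alpha_{p,0}p^j$. For $j=2i$ this is \eqref{eq:seq} with $\beta_p=\alpha_{p,0}+\alpha_{-p,0}$. For $j=2i+1$ it is \eqref{eq:seq} with $\beta_p=p(\alpha_{p,0}-\alpha_{-p,0})$. If $\min_p\val\alpha_p=0$, at least one of these two vectors $\beta$ is nonzero. So $f_j$ has degree exactly $j$ for at least $d+1$ values $j<2L_d$. Polynomials of distinct degrees below $|X|$ are independent on $X$.

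(b) Write $c_\alpha|_X=\sum_i\kappa_im_i$ with $\kappa_i\in\C$ and at most $d$ independent vectors $m_i\in\Q^X$. We may take the $m_i$ to be a basis of the lattice of integer points in their span, so that the $\overline{m_i}$ are independent. The equation is linear and homogeneous in $(\alpha,\kappa)$ with coefficients in $F$. If it has a complex solution with $\alpha\ne0$, it has one over $F$, which we scale to $\min_p\val\alpha_p=0$. Independence of the $\overline{m_i}$ then forces $\kappa_i\in\cO$. Reducing modulo $q$ puts every $f_j|_X$ in the span of the $\overline{m_i}$, contrary to (a).
\end{proof}

\begin{theorem}[Identification on Prime Grids]\label{thm:prime}
Under \eqref{eq:grid}, the samples identify type $(R,S)$ whenever $K\ge2(L_{2R}+S)+1$. In particular, $K\ge2((2R+1)P+S)+1$ always suffices. The optimal condition \eqref{eq:count} suffices for all but at most $4PR\binom{P+2R}{2R}$ primes $q$, and the excluded set depends only on $P$ and $R$.
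\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:tri}(b) with $d=2R$ to \eqref{eq:reduction}, and note that $z^p\ne1$ for $p\in\cP$. The remaining statements follow from Lemma~\ref{lem:L}, and optimality from Theorem~\ref{thm:generic}(b).
\end{proof}

\section{Recovery with an Unknown Threshold}

In this section we assume \eqref{eq:grid}, $R=1$ and $K\ge2(L_2+S)+1$. Then
\begin{equation}\label{eq:model}
\Delta y=c_\alpha+\kappa m+e,\qquad m\in\Z^N,\quad\|m\|_\infty\le B,\quad\supp e\subseteq Y,\quad|Y|\le S,
\end{equation}
where $\kappa=-2\lambda$ and $B\ge1$ is a known integer. We may assume that $m$ vanishes on $Y$. None of $\alpha,\kappa,m,e,Y$ is known. We first replace the measurements by a vector over $F$ with the same structure, and then locate the non-ideal folds modulo $\xi$.

\subsection{Rounding the Measurements}

We use the following result of Lenstra, Lenstra and Lov\'asz \cite[Proposition 1.39]{LLL}. Given rationals $x_1,\dots,x_n$ and $\varepsilon\in(0,1)$, one can find in polynomial time integers $a_i$ and $s$ with $|sx_i-a_i|\le\varepsilon$ and $1\le s\le2^{n(n+1)/4}\varepsilon^{-n}$. For a target of $b\ge1$ output bits, set
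\begin{equation}\label{eq:eta}
H=q!\,B,\qquad n=Nq,\qquad\varepsilon=2^{-b}H^{-q},\qquad\eta=2^{-n^2-2}\varepsilon^{n+1}.
\end{equation}

\begin{lemma}\label{lem:round}
From a rational vector $\widetilde y$ with $\|\widetilde y-y\|_\infty\le\eta$, one can compute a vector $w\in F^N$ of the form
\[
w=c_{\alpha^*}+\kappa^*m+e^*,\qquad\supp e^*\subseteq Y,
\]
where $\alpha^*,\kappa^*,e^*$ have entries in $F$ and $\|\alpha^*-\alpha\|_\infty\le2qH^{q-1}\varepsilon$. The time is polynomial in $q$, $b$, $\log B$ and the bit length of $\widetilde y$.
\end{lemma}

\begin{proof}
Let the columns of $\mathbf A$ be the vectors $(z^{pk})_k$ for $p\in\cP$, the vector $m$ if it is nonzero, and the unit vectors indexed by $Y$. They are independent by Lemma~\ref{lem:tri}(b), applied on $\I N\setminus Y$. There are at most $2P+1+S<N$ of them. A vector $v$ lies in the range of $\mathbf A$ exactly when all maximal minors of $[\mathbf A\ v]$ vanish. By the Leibniz formula, each of these conditions has the form
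\begin{equation}\label{eq:minor}
\sum_ku_k(z)\,v[k]=0,
\end{equation}
where the $u_k$ are integer polynomials of degree below $q$ and the moduli of all their coefficients sum to at most $H$. The real vector $\Delta y$ satisfies every such condition.

Let $\chi(x)=\sum_{i\in\I q}\chi_ix^i$ with $\chi_i=\frac2q\cos\frac{2\pi i}q$. This polynomial equals $1$ at $z^{\pm1}$ and $0$ at the other $q$-th roots of unity. By \eqref{eq:minor} and its complex conjugate,
\begin{equation}\label{eq:cyclic}
\sum_ku_k(x)\,\Delta y[k]\,\chi(x)\equiv0\pmod{x^q-1}.
\end{equation}
From $\widetilde y$, compute $n$ rationals within $4\eta$ of the numbers $\Delta y[k]\chi_i$, and apply the quoted result to them. Since $4\eta s\le\varepsilon$, we obtain integers with $|a_{k,i}-s\,\Delta y[k]\chi_i|\le2\varepsilon$. Put $a_k(x)=\sum_ia_{k,i}x^i$ and $w[k]=a_k(z)/s$. By \eqref{eq:cyclic}, the coefficients of $\sum_ku_ka_k$ modulo $x^q-1$ are integers of modulus at most $2\varepsilon H<1$, so they vanish. Thus $w$ satisfies every condition \eqref{eq:minor} and lies in the range of $\mathbf A$. Its coefficients lie in $F$ because $\mathbf A$ and $w$ have entries in $F$.

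Since $\chi(z)=1$, we have $\|w-\Delta y\|_\infty\le2q\varepsilon$. A nonzero maximal minor of $\mathbf A$ is an algebraic integer whose $q-1$ conjugates have modulus at most $H$. Their product is a nonzero integer, so the minor has modulus at least $H^{-(q-2)}$. In Cramer's rule for $\alpha_p^*-\alpha_p$, the numerator has modulus at most $2q\varepsilon H$. This gives the stated bound.
\end{proof}

\subsection{Locating the Non-Ideal Folds}

It remains to compute $\alpha^*$ from $w$. In this subsection we drop the stars and write $w=c_\alpha+\kappa m+e$. If $\kappa=0$, replace $(\kappa,m)$ by $(1,0)$. After moving powers of $q$ from $m$ to $\kappa$, we may also assume that $m=0$ or $\overline m\ne0$. Put
\[
\nu=N-2S\ge2L_2,\qquad X_0=\I N\setminus Y .
\]
The algorithm maintains a set $Z$ of erased indices with $|Z|\le S$, and works on $X=\I N\setminus Z$.

\medskip
\noindent\textbf{A Stopping Test.} Consider the system
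\begin{equation}\label{eq:test}
\mu w=c_\beta+u\quad\text{on }X,\qquad\mu\in F,\quad\beta\in F^{\cP},\quad u\in\Q^X .
\end{equation}
It is linear over $\Q$. We say that $Z$ \emph{passes} if there is a solution with $\mu\ne0$. In that case $c_{\alpha-\beta/\mu}=u/\mu-\kappa m$ has rank at most $2$ on $X\cap X_0$, a set with at least $\nu$ elements. Lemma~\ref{lem:tri}(b) gives $\alpha=\beta/\mu$. So every set that passes yields the correct answer. The set $Y$ passes, with $\mu=1/\kappa$.

\medskip
\noindent\textbf{Leading Terms.} For a nonzero $v\in F^X$, let $\val v$ be the least valuation of an entry. Let $\lead v\in\Fq^X$ be the reduction of $\theta^{-\val v}v$ modulo $\xi$. Denote by $\RS_X\subseteq\Fq^X$ the Reed--Solomon code of polynomials of degree below $\nu$. Its minimum distance is $|X|-\nu+1$, and up to $(|X|-\nu)/2$ errors can be corrected in polynomial time \cite{RothBook}. Define
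\begin{align*}
\cV_X&=\{(\mu w+c_\beta)|_X+u:\ \mu\in F,\ \beta\in F^{\cP},\ u\in\Q^X\},\\
\cW_X&=\RS_X+\operatorname{span}_{\Fq}\{\lead v:\ 0\ne v\in\cV_X,\ D\nmid\val v\}.
\end{align*}
Rational vectors have arbitrary leading terms, but their valuations are multiples of $D$. The next lemma shows that the other valuations carry information about $Y$.

\begin{lemma}\label{lem:W}
A basis of $\cW_X$ can be computed in time polynomial in $q$ and the bit length of $w$. If $Z\subseteq Y$, the following hold.
\begin{enumerate}[label=\upshape(\alph*),leftmargin=*]
\item Every $f\in\cW_X$ satisfies $f|_{X_0}\in\RS_{X_0}+\Fq\,\overline m|_{X_0}$.
\item If $Z$ does not pass, $\cW_X$ contains a nonzero vector supported on $Y\setminus Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Computation.} Write vectors in the rational coordinates of \eqref{eq:val}, and run Gaussian elimination on a $\Q$-basis of $\cV_X$. For each vector in turn, choose as pivot a coordinate that attains its valuation, and clear that coordinate from all later vectors. The intermediate entries are ratios of minors of the input, so the cost is polynomial. The resulting basis $(v_l)$ satisfies
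\[
\val\Big(\sum_la_lv_l\Big)=\min_l\val(a_lv_l),\qquad a_l\in\Q .
\]
To see this, inspect the pivot of the first index $l$ that attains the minimum. Later vectors vanish there, and earlier ones contribute terms of larger valuation. It follows that $\lead v$ is a combination of those $\lead v_l$ with $\val v_l\equiv\val v\pmod D$. Hence $\cW_X$ is spanned by $\RS_X$ and the vectors $\lead v_l$ with $D\nmid\val v_l$.

(a) It suffices to treat $f=\lead v$ with $D\nmid\val v$ and $f|_{X_0}\ne0$. Restriction to $X_0$ then preserves the valuation, and we restrict all vectors to $X_0$. There
\[
v=c_\beta+\kappa'm+u,\qquad\beta\in F^{\cP},\quad\kappa'\in F,\quad u\in\Q^{X_0}.
\]
If $m=0$, take $\kappa'=0$. Otherwise, move a rational multiple of $m$ from $u$ to $\kappa'm$ so that $u$ vanishes at an index where $\overline m$ does not. Scaling $v$ by a nonzero rational changes $\lead v$ by a nonzero factor and $\val v$ by a multiple of $D$. We may thus assume that $u=0$, or that $u$ is an integer vector with $\overline u\ne0$. The nonzero vectors among $m$ and $u$ now have independent reductions.

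Let $h$ be the minimum of the numbers $\val\beta_p$ and $\val\kappa'$, together with $0$ if $u\ne0$. Lemma~\ref{lem:tri}(a), applied to $\theta^{-h}\beta$, gives
\[
\theta^{-h}v\equiv\sum_{j<D}\theta^jv^{(j)}\pmod{q\cO},\qquad v^{(j)}=f_j+\kappa_j\overline m+\delta_{j,-h}\,\overline u .
\]
Here $\kappa_j\in\Fq$ are the coefficients of $\theta^{-h}\kappa'$ and $\delta$ is the Kronecker symbol.

We claim that $v^{(j)}\ne0$ for some $j<2L_2$. If $\min_p\val\beta_p=h$, the $f_j$ with $j<2L_2$ span at least three dimensions. One of them then lies outside the span of $\overline m$ and $\overline u$, as required. If $\min_p\val\beta_p>h$, then $f_0=0$. By the choice of $h$, the vector $v^{(0)}$ is then a nontrivial combination of independent vectors. This proves the claim.

For the least $j$ with $v^{(j)}\ne0$, we have $\val v=h+j$ and $\lead v=v^{(j)}$. Since $\val v\ne0$, we have $j\ne-h$. Therefore $\lead v=f_j+\kappa_j\overline m$ with $\deg f_j<\nu$.

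(b) Let $u[k]\in\Q$ be the coefficient of $\xi^0$ in $e[k]/\kappa$, and put $e'=e/\kappa-u$. Then $e'$ is supported on $Y$, and $e'=w/\kappa-c_{\alpha/\kappa}-m-u$, so $e'|_X\in\cV_X$. If $e'|_X=0$, then $Z$ passes. Otherwise \eqref{eq:val} shows that $D\nmid\val(e'|_X)$, and $\lead(e'|_X)$ is the required vector.
\end{proof}

\noindent\textbf{Candidates.} Choose a two-dimensional subspace of $\cW_X/\RS_X$, or the whole quotient if its dimension is smaller. Take one nonzero coset from each of its at most $q+1$ lines. In each coset, find the vector of weight at most $S-|Z|$, if there is one. Reed--Solomon decoding does this, because $|X|-\nu=2S-|Z|\ge2(S-|Z|)$.

The vectors found, extended by zero to $\I N$, are the \emph{candidates} at $Z$. A candidate is \emph{genuine} if it is supported on $Y$. It is \emph{light} if its weight is at most $S/2$, and \emph{heavy} otherwise. Trying all candidates at every step could take exponential time. The next lemma avoids this, since one index exposes all light candidates that are not genuine.

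\begin{lemma}\label{lem:cand}
The candidates have the following properties.
\begin{enumerate}[label=\upshape(\alph*),leftmargin=*]
\item If $Z\subseteq Y$ does not pass, some candidate at $Z$ is genuine.
\item There is an index $k_0\in X_0$ such that, for every $Z\subseteq Y$, each light candidate at $Z$ that vanishes at $k_0$ is genuine.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Restriction induces a linear map $\cW_X/\RS_X\to\Fq^{X_0}/\RS_{X_0}$. Its rank is at most one by Lemma~\ref{lem:W}(a). Its kernel consists of the cosets that contain a vector supported on $Y\setminus Z$. Such a vector has weight at most $S-|Z|$, and so lies in $\RS_X$ only if it is zero. By Lemma~\ref{lem:W}(b), the kernel is therefore nonzero. Having codimension at most one, it contains a line of the chosen subspace. The candidate from that line is genuine.

(b) Let $f$ and $f'$ be light candidates that are not genuine, possibly at different subsets of $Y$. Their restrictions to $X_0$ are nonzero. By Lemma~\ref{lem:W}(a), a nontrivial combination of these restrictions lies in $\RS_{X_0}$. Its weight is at most $S$, while $\RS_{X_0}$ has minimum distance $2S-|Y|+1>S$. The combination is thus zero, and the restrictions are proportional. So all such candidates have the same nonempty support in $X_0$. Take $k_0$ in this support, or anywhere in $X_0$ if there is no such candidate.
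\end{proof}

\subsection{Summary of the Algorithm and Its Guarantee}

Algorithm~\ref{alg:main} rounds the data once and then tries each value of $k_0$. It erases the supports of candidates until the stopping test succeeds.

\begin{algorithm}[!ht]
\textbf{Input:} $\widetilde y$, $q$, $P$, $S$, $B$, $b$.\\
\textbf{Output:} Estimates of $\widehat g_p$, $p\in\cP$.
\begin{enumerate}[label=\arabic*),leftmargin=*,rightmargin=2em]
\item Compute $w\in F^N$ as in Lemma~\ref{lem:round}.
\item For each $k_0\in\I N$, call $\textsc{Search}(\emptyset)$, where $\textsc{Search}(Z)$ does the following.
\begin{enumerate}[label=2\alph*),leftmargin=*]
\item If \eqref{eq:test} has a solution with $\mu\ne0$, set $\alpha^*=\beta/\mu$, end all searches and go to 3).
\item Compute the candidates at $Z$.
\item If some light candidate $f$ has $f[k_0]=0$, call $\textsc{Search}(Z\cup\supp f)$ for one such $f$.
\item Otherwise, call $\textsc{Search}(Z\cup\supp f)$ for every heavy candidate $f$.
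\end{enumerate}
\item Return $\alpha_p^*/(z^p-1)$, $p\in\cP$, evaluated to within $2^{-b-1}$.
\end{enumerate}
\caption{Hybrid Recovery with an Unknown Threshold.}
\label{alg:main}
\end{algorithm}

\begin{theorem}[Polynomial-Time Recovery]\label{thm:alg}
Assume \eqref{eq:grid} and \eqref{eq:model}, and let $K\ge2(L_2+S)+1$. The last condition holds in each of the following cases:
\begin{enumerate}[label=\upshape(\roman*),leftmargin=*]
\item $K\ge6P+2S+1$;
\item $K\ge4P+2S+3$ and $q>5P$;
\item $K\ge2P+2S+5$ and $q$ lies outside a set of at most $2P(P+1)(P+2)$ primes that depends only on $P$.
\end{enumerate}
Let $\widetilde y$ be rational with $\|\widetilde y-y\|_\infty\le\eta$, where $\eta$ is given by \eqref{eq:eta}, so that
\[
\log_2(1/\eta)=O(q^2b+q^3\log B+q^4\log q).
\]
Then Algorithm~\ref{alg:main} returns every $\widehat g_p$, $p\in\cP$, with error at most $2^{-b}$. It runs in deterministic time polynomial in $q$, $b$, $\log B$ and the bit length of $\widetilde y$.
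\end{theorem}

\begin{proof}
Cases (i)--(iii) follow from Lemma~\ref{lem:L} with $d=2$.

\emph{Running time.} Each recursive call enlarges $Z$ and keeps $|Z|\le S$, so the depth is at most $S$. After a heavy candidate is used, $S-|Z|<S/2$ and no further heavy candidate exists. For each $k_0$, the recursion therefore branches at most once, into at most $q+1$ paths. In total there are at most $N(q+2)(S+1)$ calls. Each works from the original vector $w$ and takes polynomial time, by Lemmas~\ref{lem:round} and~\ref{lem:W}.

\emph{Correctness.} Any set that passes yields $\alpha^*$, so we need only show that one is reached. Take $k_0$ from Lemma~\ref{lem:cand}(b), and suppose that $Z\subseteq Y$ does not pass. If step 2c) applies, the chosen candidate is genuine. If it does not apply, the genuine candidate of Lemma~\ref{lem:cand}(a) must be heavy, since it vanishes at $k_0$. It is then tried in step 2d). In both cases the search reaches a strictly larger subset of $Y$. As $Y$ itself passes, the search succeeds.

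\emph{Accuracy.} We have $|z^p-1|\ge2\sin(\pi/q)\ge4/q$. By Lemma~\ref{lem:round}, the error before the final evaluation is at most
\[
\tfrac12q^2H^{q-1}\varepsilon=2^{-b-1}q^2/H\le2^{-b-1},
\]
where we used $q\ge N\ge6$. Step 3) adds at most $2^{-b-1}$.
\end{proof}

The count in (iii) cannot be lowered by any method. The counterexample of Theorem~\ref{thm:generic}(b) for $R=1$ already satisfies \eqref{eq:model} with $B=1$.

\subsubsection*{Choice of Grid}
A prime is admissible in (iii) if it divides no $2\times2$ minor of the matrix $\mathbf E$ in Lemma~\ref{lem:L}. This can be checked before sampling. One of the first $2P(P+1)(P+2)+1$ primes above $K$ is admissible, so $q$ can always be taken polynomial in $K$.

For example, let $P=3$, so that $E(x)=x^3-14x^2+49x-36$. Up to sign, the minors are
\[
1,\ 14,\ 36,\ 49,\ 147,\ 504,\ 650,\ 1296,\ 1764,\ 1897 .
\]
The only excluded primes above $2P$ are $7$, $13$ and $271$. With $M=44$ folds, the values of $P$ and $M$ in Experiment 5(b) of \cite{BKP}, Theorem~\ref{thm:BKP} asks for $96$ samples. If at most six folds depart from a common height, $23$ sufficiently precise samples over one period are enough, however many folds there are.

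\section{Conclusions and Open Questions}

In the fold model studied here, the number of samples is governed by the number of unknown fold heights and the number of faulty folds, and not by the total number of folds. The exact count is $2(P+S+2R)+1$ at generic sampling periods and on all but finitely many prime grids that are long enough to hold the samples. For one unknown threshold on those grids, it is attained in polynomial time from high-precision data. Three questions remain open.
\begin{itemize}[leftmargin=*]
\item Our noise tolerance is exponentially small, and the heights of the ideal folds must agree to a comparable accuracy. How quickly can the tolerance grow with oversampling?
\item For $R\ge2$ we prove uniqueness but give no efficient algorithm. The stopping test \eqref{eq:test} is then no longer linear.
\item Lemma~\ref{lem:L}(c) does not guarantee an admissible prime of size comparable to $P$. For such primes we prove only cases (i) and (ii) of Theorem~\ref{thm:alg} in general. Is $L_2=P+o(P)$ uniformly over primes $q>5P$?
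\end{itemize}

\end{document}
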